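\documentclass[preprint,amsmath,amssymb]{revtex4}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{The empirical process test for Gaussianity in harmonic space:
a short proof of weak convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Hansen, Marinucci, Natoli and Vittorio proposed a Gaussianity test for the
Cosmic Microwave Background (CMB) which rests on a functional limit theorem for
spherical harmonic coefficients normalized by their estimated power spectrum.
We give a short proof of this theorem. Any two thirds of the normalized
coefficients of a high multipole have a joint density at most twice that of
independent variables. The moment bound needed for tightness, which is the hard
part of the existing proof, therefore follows from the elementary bound for
independent variables. The argument also covers the multivariate test, whose
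limiting covariance is obtained explicitly.
\end{abstract}

\maketitle

\section{Introduction}

The simplest models of inflation predict CMB fluctuations that are very nearly
Gaussian. For an isotropic field $T=\sum_{\ell\geq1}\sum_{|m|\leq\ell}
a_{\ell m}Y_{\ell m}$ with angular power spectrum $C_\ell>0$, Gaussianity means
that the variables
\[
a_{\ell0},\qquad \sqrt2\,\mathrm{Re}\,a_{\ell m},\qquad
\sqrt2\,\mathrm{Im}\,a_{\ell m}\qquad(\ell\geq1,\ 1\leq m\leq\ell)
\]
are all independent, those of the $\ell$-th \emph{row} being $N(0,C_\ell)$.
Also, $|a_{\ell,-m}|=|a_{\ell m}|$. We assume this throughout.

Hansen, Marinucci, Natoli and Vittorio \cite{hmnv} test this hypothesis by
normalizing each row with an estimate of $C_\ell$ and adding up the empirical
processes of the rows. Their main theoretical result is that the sum, corrected
for a bias, converges weakly to a Gaussian field. They derive the bias from an
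exact distributional formula, and refer to Marinucci and Piccioni \cite{mp} for
further details. Weak convergence is proved in \cite{mp}, with the $m=0$
coefficients omitted, and we know of no other proof. A multivariate version is
stated in \cite{hmnv} without proof or covariance.

The difficulty is tightness, because normalization makes each row dependent.
In \cite{mp} the process of row $\ell$ is truncated at $1-\ell^{-3/2}$, and a
mixed fourth moment is expanded into nine kinds of terms. These are controlled
by cancellation estimates, with logarithmic weights, for products of up to four
dependent indicators (Proposition 3.2 and Lemmas A.3--A.7 there).

The aim of this paper is to dispense with the truncation, the expansion and
these estimates. We cut each row into three parts. A product of two squared
increments is bounded by terms involving only two parts at a time, and two parts
can be replaced by independent variables at the cost of a factor $2$.

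The rest of the outline, namely Lyapunov's theorem and the criterion of Bickel
and Wichura \cite{bw}, is that of \cite{mp}. Our tools have earlier sources as
well. Viewing normalization as conditioning on a sum is classical for uniform
spacings \cite{lecam,pyke}. Density bounds for part of the coordinates on a
sphere or a simplex are used by Diaconis and Freedman \cite{df}, and a bound for
one coordinate is Lemma A.3 of \cite{mp}. Cutting a conditioned sequence into
pieces of bounded density is a familiar device for random walk bridges. Our
contribution is to apply this device to the moment condition of \cite{bw}.

Section \ref{sect:uni} proves the univariate theorem and Section
\ref{sect:multi} the multivariate one; Section \ref{sect:disc} contains some
comments. Two elementary lemmas on a single row are proved in the Appendix. No
result of \cite{hmnv} or \cite{mp} is assumed.

\section{The univariate empirical process}
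\label{sect:uni}

Let $\Phi_i$ be the chi-square distribution function with $i$ degrees of
freedom. Following \cite{hmnv}, put
\[
\widehat C_\ell=\frac1{2\ell+1}\sum_{m=-\ell}^{\ell}|a_{\ell m}|^2,\qquad
\widehat u_{\ell0}=\Phi_1\Big(\frac{|a_{\ell0}|^2}{\widehat C_\ell}\Big),\qquad
\widehat u_{\ell m}=\Phi_2\Big(\frac{2|a_{\ell m}|^2}{\widehat C_\ell}\Big)
\quad(1\leq m\leq\ell),
\]
and, for $0\leq\alpha,r\leq1$,
\[
\widehat G_\ell(\alpha)=\frac1{\sqrt{\ell+1}}\sum_{m=0}^{\ell}
\{\one(\widehat u_{\ell m}\leq\alpha)-\alpha\},\qquad
\widehat K_L(\alpha,r)=\frac1{\sqrt L}\sum_{\ell=1}^{[Lr]}\widehat G_\ell(\alpha).
\]
The limit is described by the following functions, extended by continuity
when an argument equals $1$:
\begin{align*}
b(\alpha)&=(1-\alpha)\log(1-\alpha)+\tfrac12(1-\alpha)\log^2(1-\alpha),\\
c(\alpha,\beta)&=-(1-\alpha)(1-\beta)\log(1-\alpha)\log(1-\beta),\\
\Gamma(\alpha,\beta)&=\min(\alpha,\beta)-\alpha\beta+c(\alpha,\beta).
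\end{align*}
We write $\langle\cdot\rangle$ for expectation, $|I|$ for Lebesgue measure,
$\kappa$ for a constant that may change from line to line, and $\Rightarrow$ for
weak convergence in the Skorohod space. Our limits are continuous, so
$\Rightarrow$ entails convergence in law of every measurable functional that is
continuous in the uniform norm.

\medskip\noindent
\textbf{Theorem 1} \emph{As $L\to\infty$,
\[
\widehat K_L(\alpha,r)-2\sqrt r\,b(\alpha)\Rightarrow\widehat K(\alpha,r),
\]
where $\widehat K$ is a continuous zero mean Gaussian field on $[0,1]^2$ with
$\langle\widehat K(\alpha,r)\widehat K(\beta,r')\rangle
=\min(r,r')\,\Gamma(\alpha,\beta)$.}
\medskip

We use two facts about a single row. By Lemma A1, any $p\leq\ell-1$ of the
variables $\widehat u_{\ell0},\dots,\widehat u_{\ell\ell}$ have a joint density
on $[0,1]^p$ bounded by
\begin{equation}
\sqrt{\frac{2\ell+1}{2\ell-2p-1}}\ . \label{dens}
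\end{equation}
By Lemma A2, for distinct $m,m'\geq1$ and uniformly in $\alpha,\beta$,
\begin{align}
P(\widehat u_{\ell m}\leq\alpha)&=\alpha+b(\alpha)/\ell+O(\ell^{-2}),
\label{one}\\
\Cov\{\one(\widehat u_{\ell m}\leq\alpha),\one(\widehat u_{\ell m'}\leq\beta)\}
&=c(\alpha,\beta)/\ell+O(\ell^{-2}). \label{two}
\end{align}

We also use two general facts. If $(A_j,B_j)$ are finitely many independent
pairs of bounded zero mean variables, then
\begin{equation}
\Big\langle\Big(\sum_jA_j\Big)^2\Big(\sum_jB_j\Big)^2\Big\rangle
\leq\sum_j\langle A_j^2B_j^2\rangle
+3\sum_j\langle A_j^2\rangle\sum_j\langle B_j^2\rangle. \label{four}
\end{equation}
Indeed, the nonzero off-diagonal terms add up to
$\sum_{i\neq j}\{\langle A_i^2\rangle\langle B_j^2\rangle
+2\langle A_iB_i\rangle\langle A_jB_j\rangle\}$, and the Cauchy--Schwarz
inequality applies.

The other fact is the Bickel--Wichura criterion (\cite{bw}, Theorem 3 and its
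extension on p.~1665). A \emph{block} is a product of intervals of the form
$(s,t]$, and $Z(B)$ is the increment of a field $Z$ over the block $B$.
\emph{Let $Z_L(\alpha,r)$ be random elements of the Skorohod space on
$[0,1]^k\times[0,1]$, which vanish when any coordinate is zero and depend on $r$
only through $[Lr]$. Suppose that their finite-dimensional distributions
converge to those of a continuous field $Z$, and that, with $\kappa$ independent
of $L$,
\begin{equation}
\langle Z_L(B)^2Z_L(B')^2\rangle\leq\kappa\,|B|\,|B'| \label{bw}
\end{equation}
for all disjoint blocks whose $r$-endpoints are multiples of $1/L$. Then
$Z_L\Rightarrow Z$.}

\medskip\noindent
\textbf{Proof of Theorem 1}
\emph{Step 1: mean and covariance.} By (\ref{dens}) with $p=1$, the density of
$\widehat u_{\ell0}$ is at most $1+O(1/\ell)$. Integrating over $[0,\alpha]$ and
over its complement gives, uniformly in $\alpha$,
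\begin{equation}
P(\widehat u_{\ell0}\leq\alpha)=\alpha+O(1/\ell). \label{zero}
\end{equation}
Together with (\ref{one}), this yields
$\langle\widehat G_\ell(\alpha)\rangle=b(\alpha)\ell^{-1/2}+O(\ell^{-3/2})$.
Since $\sum_{\ell\leq x}\ell^{-1/2}=2\sqrt x+O(1)$, we have uniformly in
$(\alpha,r)$
\begin{equation}
\langle\widehat K_L(\alpha,r)\rangle=2\sqrt r\,b(\alpha)+O(L^{-1/2}).
\label{mean}
\end{equation}
In the covariance of the sums of indicators over $m\geq1$, the $\ell$ diagonal
terms equal $\min(\alpha,\beta)-\alpha\beta+O(1/\ell)$, and the other
$\ell(\ell-1)$ terms are given by (\ref{two}). The term $m=0$ changes
$\widehat G_\ell$ by at most $\ell^{-1/2}$. Hence
\begin{equation}
\Cov\{\widehat G_\ell(\alpha),\widehat G_\ell(\beta)\}\to\Gamma(\alpha,\beta).
\label{cov}
\end{equation}

\emph{Step 2: cutting a row in three.} For a Borel set $I\subset[0,1]$ and
$i=0,1,2$, put
\[
H_i(I)=\frac1{\sqrt{\ell+1}}
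\sum_{\substack{0\leq m\leq\ell\\ m\equiv i\ (\mathrm{mod}\ 3)}}
\{\one(\widehat u_{\ell m}\in I)-|I|\},\qquad
\xi_\ell(I)=\sum_{i=0}^2\{H_i(I)-\langle H_i(I)\rangle\}.
\]
Two residue classes contain at most $(2\ell+4)/3$ indices. For $\ell\geq24$,
the bound (\ref{dens}) therefore shows that the variables entering $H_i$ and
$H_j$ have a joint density at most $2$. The mean of a nonnegative function of
them is thus at most twice its value for independent uniform variables.

For a uniform $V$, the variable $\one(V\in I)-|I|$ has mean zero and variance at
most $|I|$. Its square is at most $\one(V\in I)+|I|$, so the product of the
squares for $I$ and $J$ has mean at most $|I\cap J|+3|I||J|$. Using
(\ref{four}) in the independent case, we get for all $i,j$, equal or not,
\[
\langle H_i(I)^2\rangle\leq2|I|,\qquad
\langle H_i(I)^2H_j(J)^2\rangle\leq2\,(|I\cap J|+6|I||J|).
\]
The first bound gives $\langle H_i(I)\rangle^2\leq2|I|$, so that
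$\xi_\ell(I)^2\leq6\sum_iH_i(I)^2+36|I|$. Multiplying this by the same
inequality for $J$, we conclude that
\begin{equation}
\langle\xi_\ell(I)^2\rangle\leq\kappa|I|,\qquad
\langle\xi_\ell(I)^2\xi_\ell(J)^2\rangle\leq\kappa\,(|I\cap J|+|I||J|).
\label{row}
\end{equation}

\emph{Step 3: summing the rows.} Redefine $\xi_\ell=0$ for $\ell<24$, and let
\[
Z_L(\alpha,r)=\frac1{\sqrt L}\sum_{\ell=1}^{[Lr]}\xi_\ell([0,\alpha]).
\]
By (\ref{mean}), $Z_L$ differs from the field in the theorem by $O(L^{-1/2})$
uniformly, so it is enough to treat $Z_L$.

The $\xi_\ell$ are independent, and their fourth moments are bounded by
(\ref{row}) with $I=J$. Lyapunov's theorem and (\ref{cov}) thus give the stated
Gaussian finite-dimensional limits. By the first bound in (\ref{row}), the limit
satisfies $\langle\{\widehat K(s)-\widehat K(t)\}^2\rangle\leq\kappa\|s-t\|$.
Being Gaussian, it has a continuous version by Kolmogorov's criterion.

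Finally, take disjoint blocks $B=I\times R$ and $B'=J\times R'$ as in
(\ref{bw}). Exactly $L|R|$ rows satisfy $\ell/L\in R$, so (\ref{four}) and
(\ref{row}) give
\[
\langle Z_L(B)^2Z_L(B')^2\rangle\leq
\kappa\,\frac{|R\cap R'|}{L}\,(|I\cap J|+|I||J|)+\kappa\,|B||B'|.
\]
Here $|R\cap R'||I\cap J|=0$ by disjointness, and $|R\cap R'|/L\leq|R||R'|$
because $|R'|\geq1/L$. This proves (\ref{bw}), and hence the theorem.
\hfill$\square$

\section{The multivariate empirical process}
\label{sect:multi}

The multivariate test of \cite{hmnv} uses $k$ rows at a time. Fix integers
$0=\Delta_1<\dots<\Delta_k$ and $\delta_1=0$, $\delta_2,\dots,\delta_k\geq0$.
For $\alpha\in[0,1]^k$ write $\pi(\alpha)=\prod_i\alpha_i$, let $N=L-\Delta_k$,
and put
\begin{gather*}
\widehat G_\ell(\alpha)=\frac1{\sqrt{\ell+1}}\sum_{m=0}^{\ell}
\Big\{\prod_{i=1}^k\one(\widehat u_{\ell+\Delta_i,m+\delta_i}\leq\alpha_i)
-\pi(\alpha)\Big\},\\
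\widehat K_L(\alpha,r)=\frac1{\sqrt N}\sum_{\ell=1}^{[Nr]}\widehat G_\ell(\alpha).
\end{gather*}
An index $m+\delta_i$ that exceeds $\ell+\Delta_i$ is reduced modulo
$\ell+\Delta_i$. For $\ell>\delta:=\max_i\delta_i$ the reduced indices are
smaller than $\delta_i$, so no coefficient appears twice in $\widehat G_\ell$.

For integers $h,s$ let
$\mathcal P_{hs}=\{(i,j):\Delta_i-\Delta_j=h,\ \delta_i-\delta_j=s\}$, and define
\begin{equation}
\gamma_h(\alpha,\beta)=\pi(\alpha)\pi(\beta)\Bigg[
\sum_s\Big\{\prod_{(i,j)\in\mathcal P_{hs}}\frac1{\max(\alpha_i,\beta_j)}-1\Big\}
+\sum_{\Delta_i-\Delta_j=h}\frac{c(\alpha_i,\beta_j)}{\alpha_i\beta_j}\Bigg].
\label{gamma}
\end{equation}
Empty products equal $1$, and $\gamma_h=0$ if $\pi(\alpha)\pi(\beta)=0$.

\medskip\noindent
\textbf{Theorem 2} \emph{As $L\to\infty$, the field
\[
\widehat K_L(\alpha,r)-2\sqrt r\sum_{i=1}^kb(\alpha_i)\prod_{j\neq i}\alpha_j
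\]
converges weakly to a continuous zero mean Gaussian field with covariance
$\min(r,r')\sum_{|h|\leq\Delta_k}\gamma_h(\alpha,\beta)$.}

\medskip\noindent
\textbf{Proof of Theorem 2}
As before, finitely many $\ell$ may be discarded. The $k$ factors in each term
of $\widehat G_\ell$ come from independent rows. At most $\delta+1$ terms fall
outside the range $1\leq m\leq\ell-\delta$, in which no index is zero or
reduced. Hence (\ref{one}) and (\ref{zero}) give (\ref{mean}), with
$\sum_ib(\alpha_i)\prod_{j\neq i}\alpha_j$ in place of $b(\alpha)$.

Next, the vectors $(\widehat u_{\ell+\Delta_i,m+\delta_i})_{i\leq k}$, with $m$
in two residue classes modulo $3$, have a joint density at most $2^k$. Step 2
therefore gives (\ref{row}) for Borel sets $I,J\subset[0,1]^k$.

We claim that
$\Cov\{\widehat G_\ell(\alpha),\widehat G_{\ell+h}(\beta)\}
\to\gamma_h(\alpha,\beta)$. The variances are bounded, so we may drop the
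boundedly many terms outside the ranges just described. Consider term $m$ of the
first sum and term $m'=m+s$ of the second. Their factors $i$ and $j$ belong to
the same row when $\Delta_i-\Delta_j=h$, and involve the same coefficient when
$(i,j)\in\mathcal P_{hs}$. The mean of the product factorizes over rows, with at
most two indicators per row. If $\mathcal P_{hs}$ is empty, which is the case
for $\ell^2+O(\ell)$ pairs $(m,m')$, then by (\ref{one}) and (\ref{two}) the
two terms have covariance
\[
\frac{\pi(\alpha)\pi(\beta)}{\ell}\sum_{\Delta_i-\Delta_j=h}
\frac{c(\alpha_i,\beta_j)}{\alpha_i\beta_j}+O(\ell^{-2}).
\]
Each of the finitely many other values of $s$ occurs for $\ell+O(1)$ pairs. In
the limit, a shared coefficient contributes $\min(\alpha_i,\beta_j)$ instead of
$\alpha_i\beta_j$ to the mean of the product. The covariance of such a pair is
thus $\pi(\alpha)\pi(\beta)$ times the expression in braces in (\ref{gamma}), up
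to $O(1/\ell)$. Summing and dividing by $\sqrt{(\ell+1)(\ell+h+1)}$ proves the
claim.

The sequence $\widehat G_\ell$ is $\Delta_k$-dependent, so the covariance of
$\widehat K_L$ has the stated limit. The finite-dimensional distributions then
converge by the following central limit theorem \cite{berk}. If
$\eta_{N1},\dots,\eta_{NN}$ are $d$-dependent with $d$ fixed, have mean zero and
uniformly bounded fourth moments, and the variance of
$N^{-1/2}\sum_\ell\eta_{N\ell}$ tends to $v$, then this sum converges in law to
a zero mean Gaussian variable of variance $v$ (trivially so if $v=0$).

For tightness, split $\widehat K_L-\langle\widehat K_L\rangle$ according to the
residue of $\ell$ modulo $\Delta_k+1$. Each piece has independent summands which
satisfy (\ref{row}) and whose covariances tend to $\gamma_0$. By Step 3 it
converges weakly to a continuous field. Its uniform modulus of continuity
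$w_L$ therefore satisfies
$\lim_{\eta\to0}\limsup_LP(w_L(\eta)>\varepsilon)=0$ for all $\varepsilon>0$.
This property passes to the sum of the pieces, which is thus tight with a
continuous limit. \hfill$\square$

\section{Comments and conclusions}
\label{sect:disc}

Estimating the power spectrum changes both the mean and the covariance of the
limit, but these changes are determined by one or two coefficients at a time.
For everything else, a comparison with independent variables up to a constant
factor is enough. Such a comparison is impossible for a whole row, whose law is
singular because of the normalization. It becomes possible once a fixed fraction
of the row is left out.

The Kolmogorov--Smirnov and Cram\'er--von Mises statistics of \cite{hmnv}
converge in law by the continuous mapping theorem. Formula (\ref{gamma}) also
bears on the weak dependence on the spacings noted there. The limit is the same
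for all spacings such that the differences
$(\Delta_i-\Delta_j,\delta_i-\delta_j)$, $i\neq j$, are distinct, and this
always holds in the bivariate case.

\begin{thebibliography}{9}

\bibitem{hmnv} F.~K. Hansen, D. Marinucci, P. Natoli and N. Vittorio,
\emph{Testing for non-Gaussianity of the cosmic microwave background in harmonic
space: an empirical process approach}, astro-ph/0206501 (2002).

\bibitem{mp} D. Marinucci and M. Piccioni, \emph{The empirical process on
Gaussian spherical harmonics}, Ann. Statist. \textbf{32}, 1261 (2004),
math/0406526.

\bibitem{bw} P.~J. Bickel and M.~J. Wichura, \emph{Convergence criteria for
multiparameter stochastic processes and some applications}, Ann. Math. Statist.
\textbf{42}, 1656 (1971).

\bibitem{lecam} L. Le Cam, \emph{Un th\'eor\`eme sur la division d'un intervalle
par des points pris au hasard}, Publ. Inst. Statist. Univ. Paris \textbf{7}, 7
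(1958).

\bibitem{pyke} R. Pyke, \emph{Spacings}, J. Roy. Statist. Soc. B \textbf{27},
395 (1965).

\bibitem{df} P. Diaconis and D. Freedman, \emph{A dozen de Finetti-style results
in search of a theory}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{23},
397 (1987).

\bibitem{berk} K.~N. Berk, \emph{A central limit theorem for $m$-dependent
random variables with unbounded $m$}, Ann. Probab. \textbf{1}, 352 (1973).

\bibitem{ww} E.~T. Whittaker and G.~N. Watson, \emph{A Course of Modern
Analysis}, 4th ed. (Cambridge University Press, 1927), Sec.~12.32.

\end{thebibliography}

\appendix

\section{}

Here we prove (\ref{dens}), (\ref{one}) and (\ref{two}). Fix $\ell$ and put
\[
n=\ell+\tfrac12,\qquad X_0=\frac{|a_{\ell0}|^2}{2C_\ell},\qquad
X_m=\frac{|a_{\ell m}|^2}{C_\ell}\quad(1\leq m\leq\ell),\qquad
S=\sum_{m=0}^{\ell}X_m .
\]
Let $g_a(x)=x^{a-1}e^{-x}/\Gamma(a)$ for $x>0$, and $g_a(x)=0$ otherwise, where
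$\Gamma(a)$ is Euler's function. The $X_m$ are independent Gamma variables, with
density $g_{1/2}$ for $m=0$ and $g_1$ for $m\geq1$, so $S$ has density $g_n$.

Let $W_m=nX_m/S$. Since $S=n\widehat C_\ell/C_\ell$, we have
$\widehat u_{\ell m}=F_m(W_m)$, where $F_m$ is the distribution function of
$X_m$. The vector $W$ is independent of $S$, because the direction of a standard
Gaussian vector is independent of its length.

\subsection{The density of part of a row}

\noindent
\textbf{Lemma A1} \emph{If $M\subset\{0,\dots,\ell\}$ has $p\leq\ell-1$
elements, then $(\widehat u_{\ell m})_{m\in M}$ has a density bounded by
(\ref{dens}).}

\medskip\noindent
\textbf{Proof of Lemma A1}
Write $X_M=(X_m)_{m\in M}$, likewise $W_M$, and $S_M=\sum_{m\in M}X_m$. The
variable $S-S_M$ is independent of $X_M$ and has density $g_{q+1}$ for some $q$
with $\frac12\leq n-p-1\leq q<n$. For bounded continuous $\phi$, computing the
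density of the measure $\langle\phi(X_M)\one(S\in ds)\rangle$ in two ways gives
\[
\langle\phi(sW_M/n)\rangle\,g_n(s)=\langle\phi(X_M)\,g_{q+1}(s-S_M)\rangle .
\]
Both sides are continuous in $s>0$, so we may set $s=n$. Since $g_{q+1}$ is
largest at $q$, the law of $W_M$ is at most $g_{q+1}(q)/g_n(n)$ times that of
$X_M$. Binet's form of Stirling's formula \cite{ww} reads
\[
g_{z+1}(z)=g_z(z)=\frac{e^{-\mu(z)}}{\sqrt{2\pi z}},\qquad
\mu(z)=2\int_0^\infty\frac{\arctan(v/z)}{e^{2\pi v}-1}\,dv\qquad(z>0).
\]
As $\mu$ is decreasing, the ratio is at most
$\sqrt{n/q}\leq\sqrt{n/(n-p-1)}$, which is (\ref{dens}). It remains to apply the
maps $F_m$, which send $W_m$ to $\widehat u_{\ell m}$ and the $X_m$ to
independent uniform variables. \hfill$\square$

\subsection{The exact distribution and the bias}

\noindent
\textbf{Lemma A2} \emph{Let $Q(x)=\{\max(1-x/n,0)\}^{n-1}$. For distinct
$m_1,\dots,m_p\geq1$ and $x_i=-\log(1-\alpha_i)$,
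\begin{equation}
P(\widehat u_{\ell m_1}>\alpha_1,\dots,\widehat u_{\ell m_p}>\alpha_p)
=Q(x_1+\dots+x_p). \label{exact}
\end{equation}
Moreover, (\ref{one}) and (\ref{two}) hold uniformly.}
\medskip

Equation (\ref{exact}) is the analogue of a classical formula for uniform
spacings. By inclusion--exclusion it gives the exact distribution function in
Lemma A1 of \cite{hmnv}, which is proved there by induction on multiple
integrals.

\medskip\noindent
\textbf{Proof of Lemma A2}
We may assume all $\alpha_i<1$. Put $t=\sum_ix_i$. The event
$E=\{X_{m_i}>x_i\text{ for all }i\}$ has probability $e^{-t}$. Given $E$, the
variable $S-t$ has density $g_n$, since the exponential law has no memory.
Computing the density of $P(E,\,S\in ds)$ in two ways gives
\[
P(sW_{m_i}/n>x_i\text{ for all }i)\,g_n(s)=e^{-t}g_n(s-t).
\]
Both sides are continuous in $s>0$, as the $W_m$ have no atoms. Setting $s=n$
gives (\ref{exact}).

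Next, uniformly in $x\geq0$,
\begin{equation}
Q(x)=e^{-x}\Big\{1+\frac{x-x^2/2}{n}\Big\}+O(n^{-2}). \label{taylor}
\end{equation}
Indeed, for $x\leq n^{1/4}$ we have
$\log Q(x)=-x+(x-x^2/2)/n+O((x^2+x^3)/n^2)$, so the error in (\ref{taylor}) is
$O(e^{-x}(1+x^4)/n^2)$. For $x>n^{1/4}$, both $Q(x)$ and the main term are
$O(e^{-x/3})=O(n^{-2})$.

With $x=-\log(1-\alpha)$ and $y=-\log(1-\beta)$, the left sides of (\ref{one})
and (\ref{two}) are, by (\ref{exact}) and (\ref{taylor}),
\begin{align*}
1-Q(x)&=\alpha+\frac{e^{-x}(x^2/2-x)}{n}+O(n^{-2}),\\
Q(x+y)-Q(x)Q(y)&=\frac{-xy\,e^{-x-y}}{n}+O(n^{-2}).
\end{align*}
The numerators are the bounded functions $b(\alpha)$ and $c(\alpha,\beta)$, and
$1/n=1/\ell+O(\ell^{-2})$. \hfill$\square$

\end{document}
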